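\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title[An exact condition for fixed-time stability in IQVIPs]{An exact condition on the moving set for global fixed-time stability in inverse quasi-variational inequality problems}
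\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent{\bf Abstract.}
We study the fixed-time projection dynamical system of Tran and Le for inverse quasi-variational inequality problems. Existing stability results require the projection onto the moving set to be Lipschitz in the state, with a small constant, and the operator to have condition number below $\sqrt2$. We remove both requirements. To every Hausdorff--Lipschitz moving set $\Phi$ we attach a one-sided constant $\mu^*(\Phi)$. The system is globally fixed-time stable, for all values of its parameters, whenever the operator is Lipschitz and its monotonicity modulus exceeds $\mu^*(\Phi)$. This threshold is exact for each moving set: below it, some affine operator gives two solutions after a shift of the variable. The constant can be negative, and it can be finite for rotating sets that violate the projection condition. For hypotheses imposed only at a solution, we find the exact range of the projection parameter that guarantees fixed-time stability.

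\medskip\noindent{\bf MSC Classification.} 47J20; 49J40; 49J53; 93D40.}

\section{Introduction}

Throughout, $\R^n$ carries the Euclidean inner product $\ip\cdot\cdot$ and norm $\|\cdot\|$. Let $f:\R^n\to\R^n$, and let $\Phi:\R^n\to2^{\R^n}$ have nonempty, closed, convex values. The \emph{inverse quasi-variational inequality problem} (IQVIP) asks for $u^*\in\R^n$ with
\begin{equation}\label{iqvip}
f(u^*)\in\Phi(u^*)\quad\text{and}\quad\ip{u^*}{x-f(u^*)}\ge0\quad\forall x\in\Phi(u^*).
\end{equation}
For constant $\Phi$ this is the inverse variational inequality problem. If $f$ is also invertible, it is the classical variational inequality for $f^{-1}$. Moving sets occur, for example, in road pricing \cite{AGM}.

A stable equilibrium is finite-time stable if trajectories reach it in finite time \cite{BB}. It is fixed-time stable if that time is bounded over all initial states \cite{Pol}. Garg et al.\ \cite{Garg} obtained the latter property for mixed variational inequalities by rescaling a proximal flow.

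Dynamical systems for \eqref{iqvip} are built on the residual
\begin{equation}\label{res}
T(u)=f(u)-P_{\Phi(u)}(f(u)-\alpha u),\qquad\alpha>0,
\end{equation}
where $P$ is the metric projection. They are usually analyzed for an $L$-Lipschitz, $\beta$-strongly monotone $f$, under the projection condition
\begin{equation}\label{proj}
\|P_{\Phi(u)}(w)-P_{\Phi(v)}(w)\|\le\mu\|u-v\|\qquad\forall u,v,w\in\R^n.
\end{equation}
Tran and Le \cite[Theorem 4.2]{TL} proved that a rescaling of $\dot u=-T(u)$, system \eqref{fix} below, is globally fixed-time stable if
\begin{equation}\label{old}
\sqrt{L^2+\alpha^2-2\alpha\beta}+\mu<\beta
\end{equation}
and the left-hand side is also smaller than $\alpha$. Inequality \eqref{old} forces $\mu<\beta$, $L<\sqrt2\beta$ and $\alpha<2\beta$. The exponential stability results of Dey and Reich \cite[Theorem 5.2]{DR} and of Hai, Trinh and Vuong \cite[Theorem 3.2]{HTV} assume \eqref{proj} and an inequality that implies \eqref{old}. Most recently, Tran \cite{Tran} constructed second-order fixed-time systems for locally Lipschitz $f$, with $\beta$ and $L$ measured only at the solution. That work also keeps \eqref{proj} and \eqref{old}.

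In this paper we identify the property of the moving set on which stability depends. Let
\[
F(u,y)=\argmin_{x\in\Phi(u)}\ip yx,
\]
a possibly empty face of $\Phi(u)$, so that \eqref{iqvip} reads $f(u^*)\in F(u^*,u^*)$. Define $\mu^*(\Phi)\in[-\infty,\infty]$ by
\begin{equation}\label{mustar}
\mu^*(\Phi)=\sup\Big\{\frac{\ip{x-x'}{u-v}}{\|u-v\|^2}:\ u\ne v,\ c\in\R^n,\ x\in F(u,u-c),\ x'\in F(v,v-c)\Big\}.
\end{equation}
Our results are the following.
\begin{enumerate}[(i)]
\item Let $f$ be Lipschitz with monotonicity modulus $\beta$, and let $\Phi$ be Lipschitz in the Hausdorff distance. If $\beta>\mu^*(\Phi)$, then \eqref{fix} is globally fixed-time stable for every $\alpha>0$, with an explicit settling-time bound. Theorem \ref{main} proves this under a more general joint condition on $f$ and $\Phi$. Condition \eqref{proj} is not needed. When it holds, $\mu^*(\Phi)\le\mu$.
\item The threshold $\mu^*(\Phi)$ is exact for each such $\Phi$ (Theorem \ref{exact}). No condition on $\beta$ and $\Phi$ that is invariant under shifts of the variable, as \eqref{proj} is, can admit a modulus $\beta<\mu^*(\Phi)$.
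\item Under hypotheses at the solution only, weaker than those of \cite{Tran}, stability is guaranteed if and only if $\alpha$ exceeds an explicit number (Theorem \ref{point}). The ratio $L/\beta$ is arbitrary.
\end{enumerate}

For (i) we use a gap function as a Lyapunov function, which is a classical idea \cite{Fuk,PP}. Fukushima's descent property \cite{Fuk} already holds for every regularization parameter. Mastroeni \cite{Mas} extended it to smooth equilibrium problems under a monotonicity condition on the gradients. Our function is a variant of the D-gap function \cite{YTF}. The new steps concern the moving set. Lemma \ref{incr} shows that a condition which only expresses uniqueness of solutions implies a nonsmooth condition of Mastroeni's type. Proposition \ref{lyap} then handles unbounded sets without using Lipschitz continuity of the residual.

The paper is organized as follows. Section \ref{sec2} contains the definitions, the assumptions and the technical lemmas. Section \ref{sec3} treats finite-time stability. Section \ref{sec4} proves the fixed-time results and their exactness. Section \ref{sec5} deals with the forward-Euler scheme. Section \ref{sec6} gives examples, and Section \ref{sec7} closes the paper.

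\section{Preliminaries}\label{sec2}

\subsection{Notions from convex analysis}

For $\beta\in\R$, we call $f$ \emph{$\beta$-monotone} if $\ip{f(u)-f(v)}{u-v}\ge\beta\|u-v\|^2$ for all $u,v$. Negative $\beta$ is allowed. We write $\mathbb B$ for the closed unit ball. A set-valued map $\Gamma$ is \emph{Hausdorff--Lipschitz} with constant $\Lambda$ if $\Gamma(u)\subset\Gamma(v)+\Lambda\|u-v\|\mathbb B$ for all $u,v$.

Let $C$ be nonempty, closed and convex. A point $p\in C$ equals $P_C(w)$ if and only if $\ip{w-p}{x-p}\le0$ for all $x\in C$. The support function $y\mapsto\sup_{x\in C}\ip yx$ is sublinear and lower semicontinuous. Its subdifferential at $y$ is the set of maximizers, and this set is nonempty when $y$ lies in the relative interior of the domain \cite[Theorem 23.4 and Corollary 23.5.3]{Roc}.

\subsection{Equilibria and stability}

Let $T:\R^n\to\R^n$ and $g:(0,\infty)\to(0,\infty)$ be continuous, with $sg(s)\to0$ as $s\to0$. All our systems have the form
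\begin{equation}\label{gen}
\dot u=-g(\|T(u)\|)\,T(u),
\end{equation}
where the right-hand side is $0$ if $T(u)=0$. This vector field is continuous, so local $C^1$ solutions exist by Peano's theorem. We do not assume that they are unique, and the next definition refers to all of them.

\begin{definition}
An equilibrium $u^*$ is \emph{globally finite-time stable} if it is Lyapunov stable and every solution extends to $[0,\infty)$ and equals $u^*$ from some time on. The least such time is the \emph{settling time}. If the settling times of all solutions have a common bound, $u^*$ is \emph{globally fixed-time stable}.
\end{definition}

\begin{definition}
Let $\rho>0$ and $M\ge1$. A continuous $V:\R^n\to[0,\infty)$ is a \emph{$(\rho,M)$-Lyapunov function} for $T$ if
\begin{enumerate}
\item[(V1)] $\|T(u)\|\le V(u)\le M\max\{\|T(u)\|^{1/2},\|T(u)\|\}$ for all $u$;
\item[(V2)] whenever $T(u)\ne0$ and $v_h=u-hT(u)+o(h)$ as $h\downarrow0$, one has $V(v_h)\le(1-\rho h)V(u)+o(h)$.
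\end{enumerate}
\end{definition}

We write $D^+$ for the upper right Dini derivative. A continuous function with $D^+\le0$ on an interval is nonincreasing there.

\begin{lemma}\label{basic}
Let $T$ be continuous, with at most one zero and with a $(\rho,M)$-Lyapunov function $V$. Then $T$ has a zero $u^*$, and $\|u-u^*\|\le V(u)/\rho$ for all $u$. The point $u^*$ is Lyapunov stable for \eqref{gen}. Every solution extends to $[0,\infty)$, $V$ is nonincreasing along it, and
\begin{equation}\label{dini}
D^+V(u(t))\le-\rho\,g(\|T(u(t))\|)\,V(u(t))\qquad\text{while }T(u(t))\ne0.
\end{equation}
\end{lemma}

\begin{proof}
Inequality \eqref{dini} follows directly from (V2). Thus $V(u(t))$ is nonincreasing on each interval where it is positive. By continuity it is nonincreasing everywhere, and a solution that reaches a zero of $T$ stays there. By (V1), the right-hand side of \eqref{dini} is at most $-\rho\|\dot u(t)\|$. Hence each solution has length at most $V(u(0))/\rho$, so it is bounded and extends to $[0,\infty)$.

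For $g\equiv1$, \eqref{dini} gives $V(u(t))\to0$. The solution has finite length, so it converges to a zero $u^*$ of $T$, and $\|u(0)-u^*\|\le V(u(0))/\rho$. For general $g$ we obtain $\|u(t)-u^*\|\le V(u(t))/\rho\le V(u(0))/\rho$. This gives Lyapunov stability, because $V$ is continuous and $V(u^*)=0$.
\end{proof}

\subsection{The nominal dynamical system and the assumptions}

From now on $T$ is the residual \eqref{res}. By the characterization of projections, the equilibria of the nominal system $\dot u=-T(u)$ of \cite{DR}, and hence those of \eqref{gen}, are the solutions of \eqref{iqvip}. Set
\[
\Gamma(u)=f(u)-\Phi(u),\qquad\phi(u,y)=\sup_{\xi\in\Gamma(u)}\ip y\xi,\qquad y(u)=u-T(u)/\alpha .
\]
Then $T(u)=P_{\Gamma(u)}(\alpha u)$ and $\partial_y\phi(u,y)=f(u)-F(u,y)$. The characterization of projections also gives
\begin{equation}\label{supp}
\phi(u,y(u))=\ip{T(u)}{y(u)},\qquad\phi(u,z)\ge\ip{T(u)}z\quad\forall z\in\R^n.
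\end{equation}

Our main assumption, {\bf(A)}, has two parts.
\begin{enumerate}
\item[{\bf(A1)}] $\Gamma$ is Hausdorff--Lipschitz with some constant $\Lambda$.
\item[{\bf(A2)}] There is $m>0$ such that, for all $u,v,c\in\R^n$, $x\in F(u,u-c)$ and $x'\in F(v,v-c)$,
\[
\ip{f(u)-f(v)-(x-x')}{u-v}\ge m\|u-v\|^2 .
\]
\end{enumerate}
No relation between $\Lambda$, $m$ and $\alpha$ is imposed. If $f$ is $\beta$-monotone and $\beta>\mu^*(\Phi)$, then (A2) holds for every finite positive $m\le\beta-\mu^*(\Phi)$.

Under (A1), $T$ is continuous. Indeed, if $u_k\to u$, then $\dist(\alpha u_k,\Gamma(u_k))\to\dist(\alpha u,\Gamma(u))$. So $T(u_k)$ is bounded, and each cluster point is the point of $\Gamma(u)$ nearest to $\alpha u$. Also,
\begin{equation}\label{haus}
\phi(v,y)\le\phi(u,y)+\Lambda\|u-v\|\|y\| .
\end{equation}
Hence the convex cone $D=\{y:\phi(u,y)<\infty\}$ does not depend on $u$. For $y,z\in D$ put
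\[
\Delta(v,u;y,z)=\phi(v,y)-\phi(v,z)-\phi(u,y)+\phi(u,z).
\]
By \eqref{haus},
\begin{equation}\label{delta}
|\Delta(v,u;y,z)|\le\Lambda\|u-v\|(\|y\|+\|z\|).
\end{equation}

\begin{lemma}\label{incr}
Assume {\bf(A)}, and let $\delta=\dist(f(0),\Phi(0))$.
\begin{enumerate}[(a)]
\item If $y,z\in D$, $\theta>0$ and $v-u=\theta(y-z)$, then $\Delta(v,u;y,z)\ge m\theta\|y-z\|^2$.
\item For every $u$, one has $m\|y(u)\|\le\delta+(\alpha+\Lambda)\|u-y(u)\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose first that $y,z\in\ri D$. Put $d=y-z$, $z_t=z+td$, $k_u(t)=\phi(u,z_t)$ and $k_v(t)=\phi(v,z_t)$. These two functions are convex and finite on a neighborhood of $[0,1]$. They are therefore differentiable outside a countable set, and
\begin{equation}\label{integral}
\Delta(v,u;y,z)=\int_0^1\big(k_v'(t)-k_u'(t)\big)\,dt .
\end{equation}
Let $0<s<t<1$ be points where both are differentiable. Choose $x\in F(v,z_t)$ and $x'\in F(u,z_s)$. Then $k_v'(t)=\ip{f(v)-x}d$ and $k_u'(s)=\ip{f(u)-x'}d$.

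With $\kappa=\theta/(t-s)$ we have $\kappa z_t-\kappa z_s=v-u$, so we may set $c=v-\kappa z_t=u-\kappa z_s$. Multiplying a linear functional by $\kappa>0$ does not change its minimizers. Hence $x\in F(v,v-c)$ and $x'\in F(u,u-c)$, and (A2) yields
\[
k_v'(t)-k_u'(s)\ge m\theta\|d\|^2 .
\]
As $s\uparrow t$, convexity gives $k_u'(s)\to k_u'(t)$. The claim now follows from \eqref{integral}.

For general $y,z\in D$, fix $w\in\ri D$ and apply the above to $y+\eps w$ and $z+\eps w$, which lie in $\ri D$. By sublinearity and lower semicontinuity, $\phi(u,y+\eps w)\to\phi(u,y)$ as $\eps\downarrow0$. The other three terms of $\Delta$ converge for the same reason.

(b) Let $y=y(u)$. Part (a) gives $\phi(y,y)-\phi(0,y)=\Delta(y,0;y,0)\ge m\|y\|^2$. Moreover $\phi(0,y)\ge-\delta\|y\|$. By \eqref{haus} and \eqref{supp}, $\phi(y,y)\le(\alpha+\Lambda)\|u-y\|\|y\|$. These three inequalities give (b).
\end{proof}

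The next lemma relates {\bf(A)} to the usual hypotheses.

\begin{lemma}\label{compare}
Assume \eqref{proj}.
\begin{enumerate}[(a)]
\item If $x\in F(u,y)$ and $v\in\R^n$, there is $x''\in F(v,y)$ with $\|x-x''\|\le\mu\|u-v\|$.
\item $\mu^*(\Phi)\le\mu$.
\item If $f$ is $L$-Lipschitz, then {\rm(A1)} holds with $\Lambda=L+\mu$, and \eqref{delta} holds with $\|y-z\|$ in place of $\|y\|+\|z\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $t>0$ we have $x=P_{\Phi(u)}(x-ty)$. So $x_t=P_{\Phi(v)}(x-ty)$ lies within $\mu\|u-v\|$ of $x$. It satisfies $\ip{(x-x_t)/t-y}{w-x_t}\le0$ for all $w\in\Phi(v)$. Take for $x''$ a cluster point of $x_t$ as $t\to\infty$.

(b) Let $x\in F(u,u-c)$ and $x'\in F(v,v-c)$, and take $x''\in F(v,u-c)$ from (a). Adding $\ip{u-c}{x''-x'}\le0$ and $\ip{v-c}{x'-x''}\le0$ gives
\begin{equation}\label{face}
\ip{x''-x'}{u-v}\le0 .
\end{equation}
Therefore $\ip{x-x'}{u-v}\le\ip{x-x''}{u-v}\le\mu\|u-v\|^2$.

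(c) Part (a) with $y=0$ gives (A1). Formula \eqref{integral} is valid for all $u,v$ and all $y,z\in\ri D$. By (a), its integrand is at most $\Lambda\|u-v\|\|y-z\|$ in absolute value. The passage from $\ri D$ to $D$ is as before.
\end{proof}

\subsection{A Lyapunov function for the nominal system}

Under {\bf(A)}, and with $\delta$ as in Lemma \ref{incr}, define
\begin{equation}\label{const}
\begin{gathered}
\ell=(\alpha+\Lambda)\Big(1+\frac{2\Lambda}m\Big),\qquad K=2\ell+\frac{\ell^2}m,\qquad K_0=\frac{4\Lambda\delta}m,\\
\rho=\min\Big\{\frac m2,\frac\alpha4\Big\},\qquad M=\sqrt{2K/\alpha+4K_0}.
\end{gathered}
\end{equation}

\begin{proposition}\label{lyap}
Under {\bf(A)}, $T$ has a $(\rho,M)$-Lyapunov function, and \eqref{iqvip} has exactly one solution. In the setting of Lemma \ref{compare}(c), one may replace $\delta$ by $0$ in \eqref{const}.
\end{proposition}

\begin{proof}
\emph{Step 1: construction.} Let $Q(u,z)=\phi(u,z)+\frac\alpha2\|z-u\|^2$ and $H(u,z)=\phi(u,z)-\ip{T(u)}z$. By \eqref{supp}, $H\ge0$ and
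\begin{equation}\label{diff}
\phi(u,z)-\phi(u,y(u))=H(u,z)+\alpha\ip{u-y(u)}{z-y(u)} .
\end{equation}
Expanding the squares gives
\begin{equation}\label{Q}
Q(u,z)-Q(u,y(u))=H(u,z)+\frac\alpha2\|z-y(u)\|^2\ge0 .
\end{equation}
Define
\[
E(u,z)=Q(u,z)-Q(u,y(u))+\frac K2\|z-u\|^2+K_0\|z-u\|,\qquad W(u)=\inf_{z\in D}E(u,z).
\]
By \eqref{haus}, \eqref{Q} and the continuity of $T$, the function $E$ is jointly lower semicontinuous on $\R^n\times\R^n$. Also $E(u,z)\ge\frac K2\|z-u\|^2$. Hence the infimum is attained and $W$ is lower semicontinuous. Each $E(\cdot,z)$ with $z\in D$ is continuous, so $W$ is also upper semicontinuous.

Since $K\ge\alpha$, we have $E(u,z)\ge\frac\alpha2(\|z-y(u)\|^2+\|z-u\|^2)\ge\frac\alpha4\|u-y(u)\|^2$. Taking $z=y(u)$ gives an upper bound for $W$. Together,
\[
\|T(u)\|^2\le4\alpha W(u)\le\frac{2K}\alpha\|T(u)\|^2+4K_0\|T(u)\| .
\]
Thus $V=2\sqrt{\alpha W}$ is continuous and satisfies (V1).

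\emph{Step 2: first-order expansion.} Fix $u$ and a minimizer $z$ of $E(u,\cdot)$. Write
\[
y=y(u),\qquad H=H(u,z),\qquad s=z-y,\qquad b=z-u,\qquad e=u-y=s-b .
\]
Then $W(u)=H+\frac\alpha2\|s\|^2+\frac K2\|b\|^2+K_0\|b\|$. Let $v=u-\theta e+o(\theta)$ as $\theta\downarrow0$; this is the curve in (V2), with $\theta=\alpha h$. Put $y_\theta=y(v)$ and $z_\theta=(1-\theta)z+\theta y$. Both points lie in $D$, and $y_\theta\to y$. We have
\begin{align*}
W(v)\le E(v,z_\theta)={}&\phi(u,z_\theta)-\Big[\phi(u,y_\theta)+\frac\alpha2\|y_\theta-v\|^2\Big]\\
&+\Big[\frac{\alpha+K}2\|z_\theta-v\|^2+K_0\|z_\theta-v\|\Big]-\Delta(v,u;y_\theta,z_\theta).
\end{align*}
We estimate the four terms in turn. By convexity and \eqref{diff},
\[
\phi(u,z_\theta)\le\phi(u,z)-\theta\big(H+\alpha\ip es\big).
\]
The first bracket equals $Q(u,y_\theta)-\alpha\theta\|e\|^2+o(\theta)$, and $Q(u,y_\theta)\ge Q(u,y)$ by \eqref{Q}. Since $z_\theta-v=(1-\theta)b+o(\theta)$, the second bracket equals
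\[
\frac{\alpha+K}2\|b\|^2+K_0\|b\|-\theta\big((\alpha+K)\|b\|^2+K_0\|b\|\big)+o(\theta).
\]
For the last term, let $\tilde v=u+\theta(y_\theta-z_\theta)$, so that $v-\tilde v=\theta b+o(\theta)$. By Lemma \ref{incr}(a) and \eqref{delta},
\[
\Delta(v,u;y_\theta,z_\theta)=\Delta(\tilde v,u;y_\theta,z_\theta)+\Delta(v,\tilde v;y_\theta,z_\theta)\ge\theta\big(m\|s\|^2-\Lambda N\|b\|\big)+o(\theta),
\]
where $N=\|y\|+\|z\|$. We add these estimates and use $\|e\|^2-\ip es-\|b\|^2=-\ip sb$. This gives
\begin{equation}\label{deriv}
\limsup_{\theta\downarrow0}\frac{W(v)-W(u)}\theta\le-H-m\|s\|^2-K\|b\|^2-K_0\|b\|+\big(\alpha\|s\|+\Lambda N\big)\|b\| .
\end{equation}

\emph{Step 3: absorbing the last term.} We have $N\le2\|y\|+\|s\|$ and $\|e\|\le\|s\|+\|b\|$. Lemma \ref{incr}(b) therefore gives
\begin{equation}\label{absorb}
\alpha\|s\|+\Lambda N\le\frac{K_0}2+\ell(\|s\|+\|b\|).
\end{equation}
In the setting of Lemma \ref{compare}(c), \eqref{deriv} holds with $N=\|s\|$, and then \eqref{absorb} holds with $K_0=0$. By Young's inequality, $\ell(\|s\|+\|b\|)\|b\|\le\frac m2\|s\|^2+\frac K2\|b\|^2$. So the right-hand side of \eqref{deriv} is at most
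\[
-H-\frac m2\|s\|^2-\frac K2\|b\|^2-\frac{K_0}2\|b\|\le-\frac{2\rho}\alpha W(u).
\]
Hence $W(v)\le(1-2\rho h)W(u)+o(h)$. If $T(u)\ne0$, then $W(u)>0$, and taking square roots gives (V2).

\emph{Step 4: solvability.} If $u$ and $v$ solve \eqref{iqvip}, then (A2) with $c=0$, $x=f(u)$ and $x'=f(v)$ gives $u=v$. Existence follows from Lemma \ref{basic}.
\end{proof}

\section{Finite-time stability analysis}\label{sec3}

The finite-time system of \cite{TL} is
\begin{equation}\label{fin}
\dot u=-\sigma\,\frac{T(u)}{\|T(u)\|^{\eta}},\qquad\sigma>0,\quad\eta=\frac{\gamma-2}{\gamma-1},\quad\gamma>2 .
\end{equation}
It has the form \eqref{gen} with $g(s)=\sigma s^{-\eta}$.

\begin{theorem}
Assume {\bf(A)}. For every $\alpha>0$, the solution $u^*$ of \eqref{iqvip} is globally finite-time stable for \eqref{fin}. The settling time is at most $V(u(0))^\eta/(\rho\sigma\eta)$, with $V$ as in Proposition \ref{lyap}.
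\end{theorem}

\begin{proof}
Lemma \ref{basic} applies. Since $\|T\|\le V$, \eqref{dini} gives $D^+V\le-\rho\sigma V^{1-\eta}$. Thus $D^+(V^\eta)\le-\rho\sigma\eta$ as long as $V>0$.
\end{proof}

\section{Fixed-time stability analysis}\label{sec4}

The fixed-time system of \cite{TL} is
\begin{equation}\label{fix}
\dot u=-\psi(u)T(u),\qquad\psi(u)=a_1\|T(u)\|^{r_1-1}+a_2\|T(u)\|^{r_2-1},
\end{equation}
where $a_1,a_2>0$, $0<r_1<1<r_2$, and $\psi(u)=0$ if $T(u)=0$. It is again of the form \eqref{gen}. The following is our main result.

\begin{theorem}\label{main}
Assume {\bf(A)}. Then \eqref{iqvip} has a unique solution $u^*$. For all $\alpha,a_1,a_2>0$ and $0<r_1<1<r_2$, it is a globally fixed-time stable equilibrium of \eqref{fix}. With $\rho$ and $M$ as in \eqref{const}, the settling time is at most
\begin{equation}\label{tmax}
T_{\max}=\frac1\rho\left(\frac1{a_1(1-r_1)}+\frac1{a_2(r_2-1)}+\frac{\ln M}{\min\{a_1,a_2\}}\right).
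\end{equation}
\end{theorem}

\begin{proof}
By Proposition \ref{lyap} and Lemma \ref{basic}, it remains to bound the time that the nonincreasing function $V(u(t))$ needs to reach $0$. We use \eqref{dini} in three ranges.

If $V>M$, then (V1) forces $\|T\|\ge V/M$. So $D^+(V/M)\le-\rho a_2(V/M)^{r_2}$, and this phase lasts at most $1/(\rho a_2(r_2-1))$.

If $1<V\le M$, we use $\psi\ge\min\{a_1,a_2\}$. Then $D^+\ln V\le-\rho\min\{a_1,a_2\}$, and this phase lasts at most $\ln M/(\rho\min\{a_1,a_2\})$.

If $0<V\le1$, we use $\|T\|\le V$. Then $D^+V\le-\rho a_1V^{r_1}$, and this phase lasts at most $1/(\rho a_1(1-r_1))$.
\end{proof}

In the setting of \cite{TL}, the theorem takes the following form.

\begin{corollary}
Let $f$ be $L$-Lipschitz and $\beta$-monotone, and let \eqref{proj} hold with $\mu<\beta$. Then the conclusions of Theorem \ref{main} hold with $m=\beta-\mu$, $\Lambda=L+\mu$ and $\delta=0$ in \eqref{const}. Moreover, \eqref{fix} has exactly one solution from each initial state.
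\end{corollary}

\begin{proof}
The first claim follows from Lemma \ref{compare} and the last assertion of Proposition \ref{lyap}. By \eqref{proj}, $T$ is Lipschitz. So the vector field is locally Lipschitz away from $u^*$, and no solution leaves $u^*$.
\end{proof}

We next show that the threshold $\mu^*(\Phi)$ cannot be lowered for any moving set. Write $\Phi_c(u)=\Phi(u+c)$.

\begin{theorem}\label{exact}
Let $\Phi$ be Hausdorff--Lipschitz and let $\beta_0\in\R$. The following are equivalent.
\begin{enumerate}[(a)]
\item $\mu^*(\Phi)\le\beta_0$.
\item For every $c\in\R^n$ and every Lipschitz $f$ that is $\beta$-monotone for some $\beta>\beta_0$, system \eqref{fix} with data $(f,\Phi_c)$ has a globally fixed-time stable equilibrium, for all values of its parameters.
\item For every $c\in\R^n$ and every affine $f$ whose linear part is symmetric with all eigenvalues above $\beta_0$, the IQVIP with data $(f,\Phi_c)$ has at most one solution.
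\end{enumerate}
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). By \eqref{mustar}, $\mu^*(\Phi_c)=\mu^*(\Phi)$. So $(f,\Phi_c)$ satisfies {\bf(A)} with $m=\beta-\beta_0$, and Theorem \ref{main} applies.

(b)$\Rightarrow$(c). Every solution of the IQVIP is an equilibrium, and a globally attracting equilibrium is the only one.

(c)$\Rightarrow$(a). Suppose that $\mu^*(\Phi)>\beta>\beta_0$. Choose $u\ne v$, $c$, $x\in F(u,u-c)$ and $x'\in F(v,v-c)$ such that $q=x-x'-\beta(u-v)$ satisfies $\ip q{u-v}>0$. Set
\[
S=\beta I+\frac{qq^\top}{\ip q{u-v}},\qquad f(w)=x'+S(w-v+c).
\]
Then $S$ is symmetric with eigenvalues at least $\beta$, and $S(u-v)=x-x'$. Hence $f(u-c)=x$ and $f(v-c)=x'$. Both $u-c$ and $v-c$ therefore solve the IQVIP with data $(f,\Phi_c)$, contrary to (c).
\end{proof}

We turn to hypotheses imposed only at a solution.
\begin{enumerate}
\item[{\bf(B)}] $T$ is continuous, $u^*$ solves \eqref{iqvip}, and $0\le\mu<\beta\le L$. For every $u$,
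\[
\ip{f(u)-f(u^*)}{u-u^*}\ge\beta\|u-u^*\|^2,\qquad\|f(u)-f(u^*)\|\le L\|u-u^*\|,
\]
and there is $x\in F(u,u^*)$ with $\|x-f(u^*)\|\le\mu\|u-u^*\|$.
\end{enumerate}
Put $\omega=\sqrt{L^2-\beta^2}$ and
\begin{equation}\label{alpha0}
\alpha_0=\max_{0\le\theta\le\pi}\frac{(\omega+\mu\sin\theta)^2}{4(\beta-\mu\cos\theta)} .
\end{equation}
The proof below starts by adding two variational inequalities, as Dey and Reich did for translates of a fixed set \cite[Theorem 6.1]{DR}.

\begin{theorem}\label{point}
\begin{enumerate}[(a)]
\item Assume {\bf(B)} and $\alpha>\alpha_0$. Then $u^*$ is globally fixed-time stable for \eqref{fix}, and the bound \eqref{tmax} holds with
\[
\rho=\frac{(\alpha-\alpha_0)(\beta-\mu)}{\alpha+\beta-\mu},\qquad M=\frac{L+\mu+\alpha}\rho .
\]
\item If $0\le\mu<\beta\le L$ and $0<\alpha\le\alpha_0$, there are data in $\R^2$ satisfying {\bf(B)} and {\rm(A1)} for which no solution of \eqref{fix} with $u(0)\ne u^*$ converges to $u^*$.
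\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $d=u-u^*\ne0$ and $T=T(u)$. Put $\xi=f(u)-x$, with $x$ as in {\bf(B)}. The point $\xi$ maximizes $\ip{u^*}\cdot$ on $\Gamma(u)$, so $\ip{\alpha u^*}{T-\xi}\le0$. Also $\ip{\alpha u-T}{\xi-T}\le0$. The sum of these is $\ip{\alpha d-T}{\xi-T}\le0$, that is,
\begin{equation}\label{ball}
\|2T-(\xi+\alpha d)\|\le\|\xi-\alpha d\| .
\end{equation}
In particular, $\|T\|\le\|\xi\|+\alpha\|d\|\le(L+\mu+\alpha)\|d\|$.

Write $\xi=pd+\xi_\perp$, with $\xi_\perp\perp d$ and $\|\xi_\perp\|=q\|d\|$. Choose $\theta\in[0,\pi]$ with $\ip{x-f(u^*)}d=\mu\cos\theta\,\|d\|^2$. The components of $f(u)-f(u^*)$ and $x-f(u^*)$ orthogonal to $d$ have norms at most $\omega\|d\|$ and $\mu\sin\theta\,\|d\|$, respectively. Hence $p\ge\beta-\mu\cos\theta$ and $q\le\omega+\mu\sin\theta$, so $q^2\le4\alpha_0p$. By \eqref{ball},
\[
\frac{\ip Td}{\|d\|^2}\ge\frac{\alpha+p-\sqrt{(\alpha-p)^2+q^2}}2\ge\frac{4\alpha p-q^2}{4(\alpha+p)}\ge\frac{(\alpha-\alpha_0)p}{\alpha+p}\ge\rho .
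\]
Thus $u^*$ is the only zero of $T$, and $V(u)=(L+\mu+\alpha)\|u-u^*\|$ is a $(\rho,M)$-Lyapunov function. The proof of Theorem \ref{main} now applies unchanged.

(b) Identify $\R^2$ with $\mathbb C$, and let $\theta$ attain the maximum in \eqref{alpha0}. Set
\[
\xi=\beta+i\omega-\mu e^{-i\theta}=p+iq,\qquad\tau=\tfrac12\big(\xi+\alpha-|\xi-\alpha|\big).
\]
Then $q^2=4\alpha_0p\ge4\alpha p$, so $\operatorname{Re}\tau\le0$. Let $f(u)=(\beta+i\omega)u$ and $\Phi(u)=f(u)-[\xi u,\tau u]$, where the brackets denote a segment. Then (A1) holds, and {\bf(B)} holds with $u^*=0$ and $x=\mu e^{-i\theta}u$.

The point $\tau$ lies on the circle with diameter $[\xi,\alpha]$. So $\ip{\alpha-\tau}{\xi-\tau}=0$ and $P_{[\xi,\tau]}(\alpha)=\tau$. Therefore $T(u)=\tau u$, and $|u(t)|$ is nondecreasing along every solution.
\end{proof}

\begin{remark}
Theorem \ref{point}(a) covers every problem satisfying Assumptions 2.3 and 2.6 of \cite{Tran}. Those assumptions imply {\bf(B)}, by Lemma \ref{compare}(a). They also include \eqref{old}, which implies $\alpha>\alpha_0$. To see this, let $p=\beta-\mu\cos\theta$ and $q=\omega+\mu\sin\theta$. By \eqref{old}, $|\alpha-\beta|+\mu<\beta$, so $\alpha>\mu$. The triangle inequality and \eqref{old} then give $\sqrt{(\alpha-p)^2+q^2}<\beta<\alpha+p$, so $q^2<4\alpha p$. The exactness in part (b) refers to the class {\bf(B)}, not to the smaller class of \cite{Tran}.
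\end{remark}

\begin{remark}
In the example of part (b), $f(u)-F(u,u)=\{\xi u\}$. So the inequality in (A2) holds for $c=0$, with $m=p>0$. The shifts $c$ therefore cannot be omitted from (A2).
\end{remark}

\section{Consistent discretization}\label{sec5}

Consider the forward-Euler scheme
\begin{equation}\label{euler}
u_{k+1}=u_k-\lambda\psi(u_k)T(u_k).
\end{equation}
As in \cite{Garg,TL}, it reaches any prescribed accuracy in about $T_{\max}/\lambda$ steps when $\lambda$ is small.

\begin{theorem}
Assume the hypotheses of Theorem \ref{main} or of Theorem \ref{point}(a), and let $R\ge\eps>0$. There is $\lambda^*>0$ such that, if $0<\lambda\le\lambda^*$ and $\|u_0-u^*\|\le R$, then
\[
\|u_k-u^*\|<\eps\qquad\text{for all }k\ge k^*:=\lceil T_{\max}/\lambda\rceil .
\]
\end{theorem}

\begin{proof}
Let $G=-\psi T$. Choose $R'$ larger than the maximum of $V/\rho$ on $u^*+R\mathbb B$, and put $\tilde G=G\circ P_{u^*+R'\mathbb B}$. This field is bounded and uniformly continuous.

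We claim that, for all small $\lambda$ and all $u_0\in u^*+R\mathbb B$, one has $\|u_k-u^*\|<\eps$ whenever $T_{\max}\le k\lambda\le4T_{\max}$. Suppose that this fails for steps $\lambda_j\to0$ and some initial points. By the Arzel\`a--Ascoli theorem, a subsequence of the Euler polygons of $\tilde G$ with these data converges uniformly on $[0,4T_{\max}]$. The limit solves $\dot u=\tilde G(u)$. It solves \eqref{fix} until it reaches the boundary of $u^*+R'\mathbb B$, and by Lemma \ref{basic} it never reaches that boundary. It therefore equals $u^*$ on $[T_{\max},4T_{\max}]$. Far along the subsequence the polygons lie inside $u^*+R'\mathbb B$, so their vertices are the iterates \eqref{euler}. This is a contradiction.

If also $\lambda\le T_{\max}$, the claim covers $k^*\le k\le2k^*$. Since $\eps\le R$, it can be applied again from $u_{k^*}$, from $u_{2k^*}$, and so on.
\end{proof}

\section{Illustrative examples}\label{sec6}

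\begin{example}[Moving boxes]
Let $\Phi(u)=\prod_{j=1}^n[l_j(u),h_j(u)]$ with Lipschitz bounds $l_j\le h_j$, and let $f$ be Lipschitz. Then (A1) holds. Call $e:\R^n\to\R^n$ a \emph{vertex map} if each $e_j$ is one of the functions $l_j$, $h_j$. Then \emph{{\rm(A2)} holds with constant $m$ if and only if $f-e$ is $m$-monotone for every vertex map $e$.}

For necessity, fix $u$, $v$ and $e$. Taking $c$ far out in a suitable orthant gives $F(u,u-c)=\{e(u)\}$ and $F(v,v-c)=\{e(v)\}$. For sufficiency, write $x\in F(u,u-c)$ as a convex combination of points $e(u)$, using only vertex maps compatible with the signs of $u-c$. The same combination of the points $e(v)$ is a point $x''\in F(v,u-c)$. It satisfies $\ip{f(u)-f(v)-(x-x'')}{u-v}\ge m\|u-v\|^2$, and \eqref{face} gives (A2).

Suppose, for instance, that $l_j$ and $h_j$ depend only on $u_j$ and have slopes at most $-1$. Then $\mu^*(\Phi)\le-1$, however large the constant in \eqref{proj} is. Theorem \ref{main} applies to every Lipschitz $f$ that is $\beta$-monotone with $\beta>-1$. The moving set in the road-pricing problem of \cite[Section 6]{TL}, written in the form \eqref{iqvip}, is of this type.
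\end{example}

\begin{example}[Rotating half-discs]
In $\R^2=\mathbb C$, let
\[
\Phi_\pm(u)=\{x:\ |x|\le|u|,\ \pm\ip ux\ge0\}.
\]
Each set is $u$ times a fixed half of the unit disc, so both maps are Hausdorff--Lipschitz with constant $1$. We show that
\[
\mu^*(\Phi_+)=\infty,\qquad\mu^*(\Phi_-)\le1,
\]
and that $\Phi_-$ violates \eqref{proj} for every $\mu$.

For $\Phi_+$ we have $F(u,u)=[-iu,iu]$. Take $c=0$, $u=1$, $v=e^{i\eps}$, $x=-i$ and $x'=iv$. For small $\eps>0$, the quotient in \eqref{mustar} is at least $2\eps^{-2}\sin\eps$, which is unbounded.

For $\Phi_-$, the face $F(1,-1)$ is $[-i,i]$, while $F(e^{i\eps},-1)$ is a single point for small $\eps>0$. By Lemma \ref{compare}(a), \eqref{proj} fails.

To bound $\mu^*(\Phi_-)$, rotate so that $c\ge0$, and put $X(u)=F(u,u-c)$. Let $O$ be the open disc with diameter $[0,c]$. Then
\[
X(u)=|u|\,\frac{c-u}{|c-u|}\quad(u\notin O,\ u\ne c),\qquad X(u)=\mp iu\quad(u\in O,\ \pm\operatorname{Im}u>0).
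\]
This map is continuous off $[0,c]$. For two points covered by the first formula, $\ip{X(u)-X(v)}{u-v}\le|u-v|^2$, because $u\mapsto(u-c)/|u-c|$ is monotone and $|\cdot|$ is $1$-Lipschitz. For two points in the same half of $O$, this inner product is $0$. When a segment with direction $d$ crosses $(0,c)$ at $p$, the map $X$ jumps by $-2ip\operatorname{sgn}(\operatorname{Im}d)$, which has negative inner product with $d$.

Hence $t\mapsto\ip{X(v+td)}d-t|d|^2$ is nonincreasing along every segment that has nonreal endpoints and avoids $0$ and $c$. By continuity, $\ip{X(u)-X(v)}{u-v}\le|u-v|^2$ for all nonreal $u,v$. At a real point $u$, the set $X(u)$ is the closed convex hull of the limits of $X$ from nonreal points. This includes $X(u)=[-iu,iu]$ on $(0,c)$ and $X(c)=\Phi_-(c)$. The inequality passes to limits and convex combinations, so $\mu^*(\Phi_-)\le1$.

By Theorem \ref{exact}, system \eqref{fix} is fixed-time stable for every shift of $\Phi_-$ and every Lipschitz $f$ with modulus $\beta>1$. For $\Phi_+$, no modulus guarantees even uniqueness of the solution. The two maps have the same Hausdorff--Lipschitz constant, so that constant alone cannot decide stability.
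\end{example}

\section{Conclusion}\label{sec7}

For Hausdorff--Lipschitz moving sets, the constant $\mu^*(\Phi)$ is the exact threshold, over all shifts of the variable, both for uniqueness of solutions and for global fixed-time stability of the projection system. Neither \eqref{proj} nor \eqref{old} is needed. Under hypotheses at the solution alone, the projection parameter matters, and its exact threshold is \eqref{alpha0}. We have not optimized the settling-time bounds. We also leave open whether {\bf(A)} alone makes the trajectories unique.

\end{document}
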